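\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\toD}{\stackrel{D}{\longrightarrow}}
\newcommand{\toP}{\stackrel{P}{\longrightarrow}}
\newcommand{\A}{\mathcal{A}}

\begin{document}
\title{Composite $L^p$-quantile regression by secant slopes: short proofs of asymptotic normality, the oracle property and the near quantile limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract:} Lin and Mou showed that composite $L^p$-quantile regression (CLpQR), $1<p\le2$, is asymptotically normal when the error has a moment of order $2(p-1)$ and suitable moments of order $p-2$. Since the loss has unbounded curvature, such results are usually proved through the limit theory of convex random functions. We give a direct proof. The estimator solves a linear system whose weights are secant slopes of the score, and every secant slope through a point $s$ is at most $p|s|^{p-2}$. Dominated convergence, the law of large numbers and the central limit theorem then suffice. The same system yields the oracle theorem under a weaker condition on the tuning parameter. Finally, we show that the near quantile theorem of Lin and Mou, in which $p\to1+$ at an arbitrary rate, fails as stated even for normal errors. We prove a necessary and sufficient condition for its conclusion, and show that in a model with an intercept the slopes satisfy it at every rate.

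{\bf MSC2020 subject classifications.} Primary 62F12; Secondary 62J05, 62J07.
\end{quote}

\section{Introduction}
Asymmetric power losses, studied by Efron (1991)\cite{Efron} and Chen (1996)\cite{Chen}, connect the quantile regression of Koenker and Bassett (1978)\cite{KB} with the expectile regression of Newey and Powell (1987)\cite{NP}. Large sample theory for a single such loss is given by Jiang et al.\ (2021)\cite{Jiang}, and for penalized versions by Hu et al.\ (2021)\cite{Hu} and Atanane et al.\ (2026)\cite{AMO}. Lin and Mou (2025)\cite{LM} summed several of these losses, as Zou and Yuan (2008)\cite{ZY} had done for quantiles. Their basic result, Theorem 2.1 in \cite{LM}, is the asymptotic normality of the resulting CLpQR estimator. Their efficiency comparisons and oracle theory are built on it.

For $p<2$ the second derivative of the loss has a pole, so it has no integrable bound that is uniform over a neighbourhood of the true parameter. This obstructs the usual Taylor expansion. The standard remedy is the convexity method of Pollard (1991)\cite{Pollard}, Bai et al.\ (1992)\cite{BRW} and Niemiro (1992)\cite{Niemiro}. Its shortest form known to us is that of Hjort and Pollard (1993)\cite{HP}, whose Section 3C outlines the $L^p$ location problem, and this is the form used in \cite{LM}. Besides the central limit theorem it has four steps: expanding the mean of a remainder, bounding its variance, passing from pointwise to uniform convergence by the convexity lemma, and comparing minimizers by an argmin lemma. The last two are quoted in \cite{LM}.

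In this paper we use secant slopes of the score in place of its derivative. These do have an integrable bound, uniform over the whole parameter space. One first moment estimate then linearizes the estimating equation uniformly, and we solve the equation. The variance bound for the remainder, the convexity lemma and the argmin lemma are not needed. The proof takes about a page, and one more paragraph gives the oracle theorem, Theorem 3.1 in \cite{LM}.

The plan of linearizing the score and trapping its root in a ball is classical; see Cram\'er (1946)\cite{Cramer} and Fahrmeir and Kaufmann (1985)\cite{FK}. Inequalities akin to our secant bound are used for $\ell_p$ algorithms by Adil et al.\ (2019)\cite{Adil}, for excess risk bounds by El Hanchi and Erdogdu (2023)\cite{EE}, and for the spatial median by M\"ott\"onen et al.\ (2010)\cite{MNO}. Our contribution is to observe that this bound lets the classical plan run under no more than the assumptions of \cite{LM}.

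Theorem 4.1 in \cite{LM} lets $p\to1+$ as the sample size grows. That statement omits a bias term and is false in general. We give a counterexample and a short self-contained proof of the sharp version. The limit of many weights, the covariance estimator and the algorithm of \cite{LM} are not considered here.

Sections 2, 3 and 4 state the results on CLpQR, oracle estimation and near quantile regression. The proofs are collected in Section 5, and Section 6 concludes.

\section{CLpQR and its asymptotic normality}
Let $y_t=x_t'\beta^*+\varepsilon_t$, $t=1,\dots,T$, where $x_1,x_2,\ldots\in\mathbb R^m$ are nonrandom and the $\varepsilon_t$ are independent copies of $\varepsilon$. For $0<\tau<1$ and $p>1$, the loss and its first two derivatives are
\begin{gather*}
\eta_{\tau,p}(s)=|\tau-I(s<0)|\,|s|^p,\qquad
\varphi_{\tau,p}(s)=p(\tau-I(s<0))|s|^{p-1},\\
\psi_{\tau,p}(s)=p(p-1)|\tau-I(s<0)|\,|s|^{p-2}\quad(s\ne0).
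\end{gather*}
The $\tau$th $L^p$-quantile $b^*_\tau$ of $\varepsilon$ is the root of the continuous, strictly decreasing function $b\mapsto E\varphi_{\tau,p}(\varepsilon-b)$. Given $0<\tau_1<\dots<\tau_K<1$, the CLpQR estimator is
\begin{equation}\label{clp}
(\hat b_1,\dots,\hat b_K,\hat\beta^{clp})=\arg\min_{b_1,\dots,b_K,\beta}\sum_{k=1}^K\sum_{t=1}^T\eta_{\tau_k,p}(y_t-b_k-x_t'\beta).
\end{equation}
Write $\bar x_T=T^{-1}\sum_{t\le T}x_t$. We make three assumptions.

\begin{assumption}\label{a1}
The predictors are centered, in the sense that $\bar x_T\to0$, and $T^{-1}\sum_{t\le T}x_tx_t'$ converges to a positive definite matrix $C$.
\end{assumption}

\begin{assumption}\label{a2}
$E|\varepsilon|^{2(p-1)}<\infty$.
\end{assumption}

\begin{assumption}\label{a3}
$E|\varepsilon-b^*_{\tau_k}|^{p-2}<\infty$ for each $k$. For $p=2$ this is read as $P(\varepsilon=b^*_{\tau_k})=0$ whenever $\tau_k\neq1/2$, and we put $\psi_{1/2,2}\equiv1$.
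\end{assumption}

\begin{remark}\label{r1}
These are the conditions of \cite{LM}, except that the negative moment is required there on a whole neighbourhood of each $b^*_{\tau_k}$. For $p<2$, Assumption \ref{a3} automatically excludes an atom at $b^*_{\tau_k}$. For $p=2$ such an atom produces the expression $0^0$, and the convention above is needed: if atoms are allowed, the theorem is false. Section 5 gives an example.
\end{remark}

\begin{theorem}\label{t1}
Let $1<p\le2$. Under Assumptions \ref{a1}--\ref{a3},
\[
\sqrt T(\hat\beta^{clp}-\beta^*)\toD N(0,\sigma_p^2C^{-1}),\qquad
\sigma_p^2=\frac{E\big(\sum_{k=1}^K\varphi_{\tau_k,p}(\varepsilon-b^*_{\tau_k})\big)^2}{\big(\sum_{k=1}^KE\psi_{\tau_k,p}(\varepsilon-b^*_{\tau_k})\big)^2}.
\]
\end{theorem}

Expanding the square in the numerator shows that $\sigma_p^2C^{-1}$ is the matrix $\Sigma_{clp}$ of \cite{LM}.

\section{The oracle estimation}
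Let $\hat\beta^{Aclp}$ be the slope estimator obtained by adding to the criterion in \eqref{clp} the adaptive lasso penalty
\[
\lambda\sum_{j=1}^m|\beta_j|\big/|\hat\beta_j^{clp}|^2,\qquad\lambda=\lambda(T)>0,
\]
of Zou (2006)\cite{Zou}. A zero denominator imposes the constraint $\beta_j=0$. Put $\A=\{j:\beta_j^*\ne0\}$.

\begin{theorem}\label{t2}
In the setting of Theorem \ref{t1}, let $\lambda/\sqrt T\to0$ and $\lambda\sqrt T\to\infty$. Then

1. $P(\{j:\hat\beta_j^{Aclp}\ne0\}=\A)\to1$;

2. $\sqrt T(\hat\beta^{Aclp}_\A-\beta^*_\A)\toD N(0,\sigma_p^2(C_{\A\A})^{-1})$.
\end{theorem}

\begin{remark}
Theorem 3.1 in \cite{LM} assumes $\lambda/\sqrt T\to0$ and $\lambda T^{(p-2)/2}\to\infty$, and is therefore a special case. The range of $\lambda$ above does not depend on $p$.
\end{remark}

\section{Near quantile regression}
Now let $y_t=x_t'\beta_0+u_t$, where the nonrandom $x_t$ need not be centered. The $u_t$ are independent copies of a variable $u$ with $P(u<0)=\tau$, whose density $f$ is continuous and positive at $0$. The near quantile estimator $\hat\beta_{T,p}$ minimizes $\sum_{t\le T}\eta_{\tau,p}(y_t-x_t'\beta)$.

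\begin{assumption}\label{a4}
$T^{-1}\sum_{t\le T}x_tx_t'$ converges to a positive definite matrix $D_0$.
\end{assumption}

\begin{assumption}\label{a5}
$E|u|^\gamma<\infty$ for some $\gamma>0$.
\end{assumption}

Theorem 4.1 in \cite{LM} also assumes a negative moment and an integrability condition on $f'$. It asserts that
\begin{equation}\label{claim}
\sqrt T(\hat\beta_{T,p}-\beta_0)\toD N(0,\Sigma_0),\qquad\Sigma_0=\tau(1-\tau)f(0)^{-2}D_0^{-1},
\end{equation}
however $T\to\infty$ and $p\to1+$. To state what is true, let $q_p$ be the $\tau$th $L^p$-quantile of $u$ and put $\mu_p=E\varphi_{\tau,p}(u)$.

\begin{theorem}\label{t3}
Let Assumptions \ref{a4} and \ref{a5} hold, and let $p=p_T\to1+$ at any rate.

1. The convergence \eqref{claim} holds if and only if $\sqrt T\mu_p\bar x_T\to0$.

2. If the first coordinate of every $x_t$ is $1$, then $\sqrt T(\hat\beta_{T,p}-\beta_0-q_pe_1)\toD N(0,\Sigma_0)$, where $e_1=(1,0,\dots,0)'$. In particular, the slopes need no correction.

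3. $\mu_p/(p-1)\to L:=E[(\tau-I(u<0))\log|u|]$, and $L$ is finite.
\end{theorem}

Parts 1 and 3 immediately give the following.

\begin{corollary}\label{c1}
In the setting of Theorem \ref{t3}, \eqref{claim} holds if $\sqrt T(p-1)\to0$ or if $\bar x_T=O(T^{-1/2})$. If the model has an intercept and $L\ne0$, then $\sqrt T(p-1)\to0$ is also necessary.
\end{corollary}

\begin{remark}
Take $x_t\equiv1$, $u\sim N(c,1)$ with $c\ne0$, and $\tau=P(u<0)$. All hypotheses of Theorem 4.1 in \cite{LM} hold. However,
\[
L=\tau(1-\tau)\{E(\log|u|\mid u>0)-E(\log|u|\mid u<0)\}\ne0,
\]
because the two conditional densities of $|u|$ have a strictly monotone ratio, proportional to $e^{2cs}$. So \eqref{claim} fails for $p=1+T^{-1/4}$. The bias is lost in Lemma 8.3 of \cite{LM}, where a second moment bound treats the variables $\varphi_{\tau,p}(u_t)+I(u_t<0)-\tau$ as centered. Their mean is $\mu_p$.
\end{remark}

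\section{Proofs}
We use the weighted forms of two textbook theorems. Let $\xi_t$ be i.i.d.\ real variables with mean zero, and let $c_{Tt}$ be nonrandom vectors with $\max_{t\le T}|c_{Tt}|\to0$.
\begin{itemize}
\item[] (LLN) If $\sum_t|c_{Tt}|=O(1)$, then $\sum_tc_{Tt}\xi_t\toP0$.
\item[] (CLT) If $E\xi_1^2<\infty$ and $\sum_tc_{Tt}c_{Tt}'\to V$, then $\sum_tc_{Tt}\xi_t\toD N(0,VE\xi_1^2)$.
\end{itemize}
The first follows from Chebyshev's inequality on splitting $\xi_t$ into a bounded centered part and a part of small $L^1$ norm. The second is a case of Lindeberg's theorem. Note also that convergence of $T^{-1}\sum_{t\le T}|x_t|^2$ gives $|x_T|^2/T\to0$, and hence $\max_{t\le T}|x_t|=o(\sqrt T)$.

\medskip
{\bf Proof of Theorem \ref{t1}.} Abbreviate the subscript $(\tau_k,p)$ to $k$. For $s\ne0$ define the secant slope
\[
w_k(s,h)=\frac{\varphi_k(s)-\varphi_k(s-h)}h\quad(h\ne0),\qquad w_k(s,0)=\psi_k(s).
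\]
It is continuous in $h$, and
\begin{equation}\label{sec}
0\le w_k(s,h)\le p|s|^{p-2}\qquad\text{for all }h.
\end{equation}
The lower bound holds because $\varphi_k$ increases. If $s(s-h)\ge0$, the upper bound holds because, among the chords of the concave function $r^{p-1}$, $r\ge0$, with one end at $|s|$, the steepest is the one to the origin. Otherwise $|s|,|s-h|\le|h|$, so $w_k(s,h)\le p|h|^{p-2}\le p|s|^{p-2}$. By Assumption \ref{a3} the value $s=0$ almost surely does not occur below, unless $p=2$ and $\tau_k=1/2$, in which case we take $w_k\equiv1$.

{\it The linear system.} Put $\varepsilon_{tk}=\varepsilon_t-b^*_{\tau_k}$ and $z_{tk}=T^{-1/2}(e_k',x_t')'$, where $e_k$ is the $k$th coordinate vector of $\mathbb R^K$. Unmarked sums run over $t$ and $k$. The estimation error in \eqref{clp}, multiplied by $\sqrt T$, is the minimizer $\hat v$ of the convex function $Q_T(v)=\sum\eta_k(\varepsilon_{tk}-z_{tk}'v)$. By the definition of $w_k$,
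\begin{equation}\label{id}
\nabla Q_T(v)=H_T(v)v-S_T,
\end{equation}
where
\[
H_T(v)=\sum w_k(\varepsilon_{tk},z_{tk}'v)z_{tk}z_{tk}',\qquad S_T=\sum\varphi_k(\varepsilon_{tk})z_{tk}.
\]
We have $d_T:=\max|z_{tk}|\to0$ and $\sum|z_{tk}|^2=O(1)$. The $\varphi_k(\varepsilon_{tk})$ are centered, square integrable and independent over $t$, so $S_T=O_P(1)$.

{\it Its matrix.} Let $a_k=E\psi_k(\varepsilon_{1k})\in(0,\infty)$ and $a=a_1+\dots+a_K$. By (LLN) and Assumption \ref{a1},
\[
H_T(0)\toP H:=\operatorname{diag}(a_1,\dots,a_K,aC).
\]
Let $R_T=d_T^{-1/2}\to\infty$. If $|v|\le R_T$, then $|z_{tk}'v|\le\sqrt{d_T}$. Hence
\[
E\sup_{|v|\le R_T}\|H_T(v)-H_T(0)\|\le\Big(\sum|z_{tk}|^2\Big)\max_kE\sup_{|h|\le\sqrt{d_T}}|w_k(\varepsilon_{1k},h)-w_k(\varepsilon_{1k},0)|.
\]
The right side tends to $0$ by dominated convergence, since \eqref{sec} supplies the integrable bound $p|\varepsilon_{1k}|^{p-2}$. Thus
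\begin{equation}\label{unif}
\sup_{|v|\le R_T}\|H_T(v)-H\|\toP0.
\end{equation}

{\it Its solution.} Let $2\kappa>0$ be the least eigenvalue of $H$. By \eqref{id} and \eqref{unif}, with probability tending to one,
\begin{equation}\label{ray}
\frac{d}{dr}Q_T(r\nu)\ge\kappa r-|S_T|\qquad\text{for all }|\nu|=1,\ 0\le r\le R_T.
\end{equation}
The right side is positive at $r=R_T$ with probability tending to one. The convex function $Q_T$ then increases along every ray beyond $R_T$, so $|\hat v|\le R_T$. Now $\nabla Q_T(\hat v)=0$ and \eqref{unif} give
\[
\hat v=H_T(\hat v)^{-1}S_T=H^{-1}S_T+o_P(1).
\]
With $\xi_t=\sum_k\varphi_k(\varepsilon_{tk})$, the last $m$ coordinates read
\[
\sqrt T(\hat\beta^{clp}-\beta^*)=(aC)^{-1}T^{-1/2}\sum_tx_t\xi_t+o_P(1),
\]
and (CLT) finishes the proof. $\Box$

\medskip
{\bf Proof of Theorem \ref{t2}.} The rescaled error $\tilde v$ of the penalized estimator minimizes
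\[
Q_T(v)+\sum_{j=1}^m\omega_j|\sqrt T\beta_j^*+v_{K+j}|,\qquad
\omega_j=\frac{\lambda/\sqrt T}{|\hat\beta_j^{clp}|^2}=\frac{\lambda\sqrt T}{|\sqrt T\hat\beta_j^{clp}|^2}.
\]
By Theorem \ref{t1}, $\Omega:=\sum_{j\in\A}\omega_j\toP0$, while $\omega_j\toP\infty$ for $j\notin\A$. Along a ray from the origin, the penalty terms with $j\notin\A$ do not decrease, and the others together decrease at rate at most $\Omega$. So \eqref{ray} and convexity give $|\tilde v|\le(|S_T|+\Omega+1)/\kappa$ with probability tending to one. Thus $\tilde v=O_P(1)$, and by \eqref{id} and \eqref{unif},
\begin{equation}\label{grad}
\nabla Q_T(\tilde v)=H\tilde v-S_T+o_P(1)=O_P(1).
\end{equation}
As in \cite{Zou}, we use the first order condition: if $\hat\beta_j^{Aclp}\ne0$, then $|\partial_{K+j}Q_T(\tilde v)|=\omega_j$. For $j\notin\A$ this equality has probability tending to zero by \eqref{grad}. For $j\in\A$ we have $P(\hat\beta_j^{Aclp}\ne0)\to1$, because $\tilde v=O_P(1)$. This proves part 1, and shows that $\partial_{K+j}Q_T(\tilde v)=o_P(1)$ for $j\in\A$. These coordinates of \eqref{grad} become
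\[
aC_{\A\A}\sqrt T(\hat\beta_\A^{Aclp}-\beta_\A^*)=T^{-1/2}\sum_tx_{t,\A}\xi_t+o_P(1),
\]
and part 2 follows from (CLT). $\Box$

\medskip
{\bf Example for Remark \ref{r1}.} We use the non-normality of sample expectiles at an atom; see Holzmann and Klar (2016)\cite{HK}. Let $p=2$, $K=1$, $\tau_1=1/3$ and $x_t=(-1)^t$. Let $\varepsilon$ be uniform on $\{-1,0,2\}$, so that $b^*_{1/3}=0$. For $T=2n$, the variable $2(\hat\beta^{clp}-\beta^*)$ is the difference of the sample expectiles of the even and the odd errors. Each is the root of a function $n^{-1}\sum_t\varphi_{1/3,2}(\varepsilon_t-b)$, which is affine in $b$ on $[-1,0]$ and on $[0,2]$, with slopes tending to $-8/9$ and $-10/9$. Multiplied by $\sqrt n$, each therefore converges in law to $\frac9{10}Z^+-\frac98Z^-$, with $Z$ a nondegenerate centered normal variable. This law is not normal. By Cram\'er's theorem, a sum of two independent variables is normal only if both are, so the limit law of $\sqrt T(\hat\beta^{clp}-\beta^*)$ is not normal. $\Box$

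\medskip
When $p\to1+$ the expectation of the bound \eqref{sec} diverges, so Theorem \ref{t3} needs a different device. The next lemma is a gradient form of the Basic Corollary in \cite{HP}. We prove it directly, by the test point idea of Minty (1962)\cite{Minty}.

\begin{lemma}\label{l1}
Let $\hat v_T$ minimize a random differentiable convex function $Q_T$ on $\mathbb R^m$. Suppose that $H$ is positive definite, $Z_T=O_P(1)$, and $\nabla Q_T(v)=H(v-Z_T)+o_P(1)$ for each fixed $v$. Then $\hat v_T-Z_T\toP0$.
\end{lemma}

Proof. Fix $\delta,M>0$. Choose $\rho>0$ so small that $(\nu+\alpha)'(\delta H\nu+\zeta)>0$ whenever $|\nu|=1$, $|\alpha|\le\rho/\delta$ and $|\zeta|\le(1+\|H\|)\rho$. Take a finite $\rho$-net of the ball $|v|\le M+\delta$. With probability tending to one, the $o_P(1)$ term has norm at most $\rho$ at every point of the net. On this event, suppose that $|Z_T|\le M$ and $\hat v_T=Z_T+l\nu$ with $|\nu|=1$ and $l\ge2\delta$. For a net point $v$ within $\rho$ of $Z_T+\delta\nu$,
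\[
\hat v_T-v=(l-\delta)(\nu+\alpha),\qquad\nabla Q_T(v)=\delta H\nu+\zeta,
\]
with $\alpha,\zeta$ as above. Then $Q_T(\hat v_T)-Q_T(v)\ge(\hat v_T-v)'\nabla Q_T(v)>0$, which is impossible. Hence $P(|\hat v_T-Z_T|\ge2\delta)\le P(|Z_T|>M)+o(1)$, and $M$ is arbitrary. $\Box$

\medskip
{\bf Proof of Theorem \ref{t3}.} Put $\chi(s)=\tau-I(s<0)$. As $(p,h)\to(1+,0)$,
\begin{equation}\label{two}
E\{\varphi_{\tau,p}(u-h)-\chi(u)\}^2\to0,\qquad E\psi_{\tau,p}(u-h)\to f(0).
\end{equation}
The first limit follows by dominated convergence, since $|\varphi_{\tau,p}(u-h)|\le2(1+|u|)^{\gamma/2}$ for $|h|\le1$ and $p$ near $1$. For the second, fix $\delta>0$. The integral of $\psi_{\tau,p}$ over $[-\delta,\delta]$ is $p\delta^{p-1}\to1$, and outside this interval $\psi_{\tau,p}\le p(p-1)\delta^{p-2}\to0$. So the upper limit of $|E\psi_{\tau,p}(u-h)-f(0)|$ is at most $\sup_{|s|\le2\delta}|f(s)-f(0)|$, which tends to $0$ with $\delta$. Also $q_p\to0$, because for fixed $h\ne0$ the expectation $E\varphi_{\tau,p}(u-h)$ tends to $\tau-P(u<h)$, which has the sign of $-h$.

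Take $q=0$ for part 1 and $q=q_p$ for part 2. With $z_t=x_t/\sqrt T$, the normalized error in either part is the minimizer $\hat v_T$ of $Q_T(v)=\sum_t\eta_{\tau,p}(u_t-q-z_t'v)$. Define
\[
H=f(0)D_0,\qquad W_T=\sum_tz_t\chi(u_t),\qquad B_T=\sqrt T\,\bar x_TE\varphi_{\tau,p}(u-q).
\]
By (CLT), $H^{-1}W_T\toD N(0,\Sigma_0)$. For fixed $v$ we have $\max_t|z_t'v|\to0$. Tonelli's theorem and the second limit in \eqref{two} give
\[
E\nabla Q_T(v)=-B_T+\sum_tz_t\int_0^{z_t'v}E\psi_{\tau,p}(u-q-s)\,ds=-B_T+Hv+o(1).
\]
By the first limit and independence, the covariance matrix of
\[
\nabla Q_T(v)+W_T=\sum_tz_t\{\chi(u_t)-\varphi_{\tau,p}(u_t-q-z_t'v)\}
\]
tends to zero. Therefore
\begin{equation}\label{exp}
\nabla Q_T(v)=Hv-W_T-B_T+o_P(1).
\end{equation}
Along any subsequence on which $B_T$ has a finite limit $B$, Lemma \ref{l1} gives $\hat v_T\toD N(H^{-1}B,\Sigma_0)$. This proves part 2, where $B_T=0$, and sufficiency in part 1, where $B_T=\sqrt T\mu_p\bar x_T$.

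For necessity, suppose that \eqref{claim} holds. By what was just shown, $B_T$ has no finite limit point other than $0$. It remains to exclude a subsequence with $|B_T|\to\infty$ and $B_T/|B_T|\to\nu$. Convexity gives $\hat v_T'\nabla Q_T(0)\le0$. Dividing by $|B_T|$ and using \eqref{exp}, we would obtain $\nu'\hat v_T\ge o_P(1)$, which contradicts \eqref{claim}.

For part 3, put $r=p-1$. Since $E\chi(u)=0$, we have $\mu_p/r=pE[\chi(u)(|u|^r-1)/r]$. For $0<r\le\gamma$,
\[
\log|u|\le(|u|^r-1)/r\le(|u|^\gamma-1)/\gamma.
\]
Both bounds are integrable, by Assumption \ref{a5} and the boundedness of $f$ near $0$. Dominated convergence gives $\mu_p/r\to L$. $\Box$

\section{Conclusion}
For fixed $p$, the asymptotic normality and the oracle property of CLpQR follow from the identity \eqref{id} and the elementary bound \eqref{sec}. The only moments used are those that appear in the limiting covariance. When $p\to1+$, the estimator has the limit law of quantile regression exactly when $\sqrt T\mu_p\bar x_T\to0$. In a model with an intercept, $p-1$ thus acts as a bandwidth for the intercept, while the slopes are unaffected by its rate.

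\end{document}
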